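# Unimodality Makes Interval Probability Problems Intractable Even When Only the Marginals Are Given

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in imprecise probability is to describe the joint distributions of two discrete variables $x_1,x_2$ with known marginals. Berleant, Kosheleva, Kreinovich, and Nguyen proved that it is NP-hard to decide whether a unimodal distribution on a 2-D grid satisfies a general system of linear constraints. We prove that this problem is strongly NP-complete when the only constraints are the two marginals. With binary input, it remains NP-complete when $x_1$ takes three values, and it is polynomial when $x_1$ takes two.

We also show that nontrivial approximation is hard, even if one unimodal distribution with the given marginals is supplied. For variables on equally spaced grids in $[0,1]$, with possibly different steps, it is NP-hard to compute the upper bound on ${\rm Prob}(x_1+x_2\le 1)$ with any fixed error below $1/2$. This is optimal, since the constant answer $1/2$ has error at most $1/2$.

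## 1 Introduction

**Known marginals alone lead to easy problems.** Often we know the distributions of two quantities but not how they depend on each other. The possible joint distributions $p_{i,j}$ are then the nonnegative matrices with given row and column sums. The range of any linear characteristic can be found by linear programming (LP). For the cumulative distribution function (cdf) of $x_1+x_2$, there are even explicit formulas [4]. These ranges can be wide, and one way to narrow them is to assume that the joint distribution has a single peak; see, e.g., [11].

**What is known.** Berleant, Kosheleva, Kreinovich, and Nguyen [3, Theorems 1 and 2] showed that consistency of linear constraints is NP-hard under unimodality and under strict unimodality. Their results leave three issues open.

- Their instances contain a weighted constraint whose coefficients encode the hard problem. For the proofs in which they could not interpret the constraints, including the one for strict unimodality, they asked for more natural ones.
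- They reduce from Partition, which has a pseudo-polynomial algorithm. The reduction therefore says nothing about data of moderate precision.
- They treat consistency. In applications, we may know that the data are consistent and want only a rough estimate of a range.

**What we prove.** We settle these three issues for both notions of unimodality, using no constraints other than the marginals.

- Consistency is strongly NP-complete (Theorem 1).
- With binary input, it is NP-complete for every fixed number of rows $n_1\ge3$. For non-strict unimodality this threshold is exact, since two rows are polynomial (Theorem 2). The hard instances of [3, Theorem 1] have two rows, so marginals alone could not do their job unless P=NP.
- For consistent data, it is NP-hard to tell whether unimodality essentially determines the dependence or allows essentially every dependence (Theorem 3). This gives optimal inapproximability for the cdf of the sum and for the correlation (Corollary 1).

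For conditional unimodality and quasiconcavity, also studied in [3], we prove strong NP-hardness from the marginals together with lower bounds on the $p_{i,j}$ (Theorem 4). We do not consider the independence constraint of [3].

*Comments.*

- Apart from [3], the closest results that we know are in discrete tomography. Woeginger [10], following Barcucci et al. [2], proved that it is NP-complete to reconstruct a connected set of cells from its row and column counts. We borrow from that area the idea of representing numbers by runs of cells. There, the entries are 0 or 1 by assumption. Here they are arbitrary nonnegative reals, and the main task is to make the marginals themselves force discreteness.
- Other hard problems about peaks include minimizing the number of extrema of an imprecise terrain [6] and finding a smallest unimodal decomposition [1]. Neither involves marginals.
- Bounds on the cdf of a sum [8] and on the probability of a union [7] are NP-hard to compute when the number of variables or events grows. The paper [7] stresses hardness for data known to be consistent. Our instances have just two variables.

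## 2 Adding Unimodality to Known Marginals Makes Consistency Strongly NP-Complete

We use the notions of unimodality from [3]. They are invariant under scaling, so we state them for matrices.

**Definition 1** *Let $P$ be a nonzero $n_1\times n_2$ matrix with nonnegative entries.*

- *Cells $(i,j)$ and $(i',j')$ are* neighbors *if $|i-i'|\le1$ and $|j-j'|\le1$. Paths and connected sets refer to this relation.*
- *A* mode *is a cell whose value is positive and at least that of each neighbor. $P$ is* strictly unimodal *if it has exactly one mode.*
- *A* mode set *is a nonempty connected set on which $P$ is constant and all of whose outside neighbors have smaller values. $P$ is* unimodal *if it has exactly one mode set.*

**Definition 2** Marginals *are rational probability vectors $(r_1,\ldots,r_{n_1})$ and $(c_1,\ldots,c_{n_2})$. A* coupling *is a nonnegative real matrix with row sums $r_i$ and column sums $c_j$. The* marginal problem under (strict) unimodality *asks whether given marginals have a (strictly) unimodal coupling.*

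We say that data are *in unary* if they are fractions with a common denominator and all integers are written in unary.

**Theorem 1** *The marginal problem is NP-complete under unimodality and under strict unimodality, even for marginals in unary.*

**Theorem 2** *Let the marginals be written in binary.*

*(a) For each fixed $n_1\ge3$, the marginal problem is NP-complete under unimodality and under strict unimodality.*

*(b) For $n_1=2$, the marginal problem under unimodality can be solved in $O(n_2^2)$ arithmetic operations.*

The proofs rest on two lemmas. We write $M_j$ for the largest entry of column $j$, and $\|P\|$ for the sum of the absolute values of all entries.

**Lemma 1** *For a nonzero nonnegative matrix $P$, the following are equivalent:*

1. *$P$ is unimodal.*
2. *Every nonempty level set $\{P\ge v\}$ is connected.*
3. *Some cell can be reached from every cell by a path along which $P$ does not decrease.*

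*Strict unimodality implies these conditions, and they imply that*
$$M_j\ge\min(M_{j'},M_{j''})\quad\text{whenever } j'<j<j''. \tag{1}$$

**Proof.** Call a component of a set $\{P=v\}$ a plateau. The mode sets are the plateaus with no larger neighbor. From any cell we can reach a mode set along a non-decreasing path: move within the current plateau, step up, and repeat while possible. Hence 1 implies 3. Clearly 3 implies 2. A mode set with value $v$ is a component of $\{P\ge v\}$. Under 2 it is all of this set, so it is the set of global maxima. Hence 2 implies 1.

Since $P\neq0$, a mode set has positive value, so all its cells are modes. Distinct mode sets are disjoint, and therefore strict unimodality implies 1. Finally, a connected set that meets columns $j'$ and $j''$ meets column $j$, which gives (1). ∎

**From packings to marginals.** A *packing instance* consists of:

- an integer $m\ge3$ and a set $I\subseteq\{1,\ldots,m\}$ of *bins*, containing no two consecutive integers;
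- integer *capacities* $b_i\ge0$, with $b_i=0$ for $i\notin I$;
- *items* $t=1,\ldots,q$ with positive integer *lengths* $\ell_t$ and positive integer *heights* $h_1\ge\ldots\ge h_q$.

Put $H=mh_1+1$. The *weights* of the items are $w_1=H+\ell_1h_1$ and $w_t=\ell_th_t$ for $t>1$. We require that $\sum w_t=\sum b_i$. A map $f:\{1,\ldots,q\}\to I$ is a *packing* if $\sum_{t:f(t)=i}w_t=b_i$ for all $i$.

To every map $f$ we assign a matrix $P^f$ with $m$ rows and $N=2+q+\sum\ell_t$ columns. From left to right, the columns are:

- the *peak column*, whose only nonzero entry is $H$, in row $f(1)$;
- for each $t=1,\ldots,q$ in turn, $\ell_t$ *thin columns*, whose only nonzero entry is $h_t$, in row $f(t)$, followed by one *wall*, all of whose entries are $h_t$;
- a last column of zeros.

The column sums $\hat c_j$ of $P^f$ do not depend on $f$. Put $W=\sum h_t$ and $\hat r_i=W+b_i$. Then $f$ is a packing exactly when $P^f$ has row sums $\hat r_i$. Let
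$$\eta=\frac1{2m^3N^2},\qquad \gamma=\frac{\eta}{m^2N^2}.$$

**Lemma 2**

*(a) Let $P$ be a unimodal $m\times N$ matrix each of whose row and column sums is within $\eta$ of the corresponding $\hat r_i$ or $\hat c_j$. Then $\|P-P^f\|\le1/2$ for some packing $f$.*

*(b) There are nonnegative integer multiples $r_i^*,c_j^*$ of $\gamma$, within $\eta$ of $\hat r_i,\hat c_j$ and with equal totals, that have the following property. For every packing $f$, some strictly unimodal $P$ with $\|P-P^f\|\le1/2$ has row sums $r_i^*$ and column sums $c_j^*$. These sums, and $P$ when $f$ is given, are computable in time polynomial in $m$, $N$, and the bit length of the instance.*

**Proof of (a).** We have
$$M_1\ge\frac{H-\eta}m>h_1+\eta\ge M_2.$$
By (1), $M_{j''}\le M_2<M_1$ for all $j''>2$. Applying (1) again with $j'=1$, we get $M_1\ge M_2\ge\ldots\ge M_N$.

The first thin column of item $t$ has maximum at most $h_t+\eta$. Its wall has sum at least $mh_t-\eta$, and hence maximum at least $h_t-\eta$. So all columns of item $t$ have their maxima in $[h_t-\eta,h_t+\eta]$. This has two consequences.

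- Each thin column has a *large* entry within $\eta$ of $h_t$, and its other entries sum to at most $2\eta$.
- Each entry of the wall is at most $h_t+\eta$ and at least $mh_t-\eta-(m-1)(h_t+\eta)=h_t-m\eta$.

Put $\theta=mN\eta$, so that $2\eta\le\theta<1-\eta$. A row $i\notin I$ has sum at most $W+\eta$, of which the walls use at least $W-qm\eta$. Its other entries are therefore at most $(qm+1)\eta\le\theta$. In particular, all large entries lie in rows from $I$.

By Lemma 1, the set $S=\{P>\theta\}$ is connected. It has exactly one cell in each thin column. If columns $j$ and $j+1$ are both thin, then a path in $S$ joining their large entries must step from one of these columns to the other. So these two cells are neighbors. Since $I$ contains no consecutive integers, they lie in the same row. Thus all large entries of item $t$ lie in one row $f(t)\in I$.

Now consider a cell $(i,1)$ with $i\ne f(1)$. If $i\notin I$, we already know that it is not in $S$. If $i\in I$, then $i\pm1\notin I$ and $|i-f(1)|\ge2$, so no other cell of $S$ is its neighbor. By connectedness, it is again not in $S$. Hence the entry at $(f(1),1)$ is within $\eta+(m-1)\theta\le m\theta$ of $H$.

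The entries of the last column are at most $\eta$. So every entry of $P$ is within $m\theta$ of the corresponding entry of $P^f$, and
$$\|P-P^f\|\le mN\cdot m\theta=1/2.$$
The row sums of $P^f$ are integers within $1/2+\eta<1$ of the integers $\hat r_i$. They are therefore equal to $\hat r_i$, and $f$ is a packing.

**Proof of (b).** For any map $f$, modify $P^f$ in three steps.

1. For each $j<N$, add $m(N-j)\gamma$ to every nonzero entry of column $j$.
2. In the wall of item $t$, list the cells by increasing distance from row $f(t)$, breaking ties arbitrarily. Add $(m-1)\gamma,\ldots,\gamma,0$ to them in this order.
3. Let $e_i$ be the total added to row $i$ so far, and put $\eta/m-e_i$ in cell $(i,N)$.

Steps 1 and 2 add less than $mN\gamma$ to each entry. So $e_i\le mN^2\gamma=\eta/m$, and the resulting matrix $P$ is nonnegative. Every row gains exactly $\eta/m$, so $\|P-P^f\|=\eta$.

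The amount added to each column $j<N$ does not depend on $f$. The total added is $\eta$, so the same holds for column $N$. Let $c^*_j$ be the new column sums, and let $r_i^*=\hat r_i+\eta/m$. These numbers are multiples of $\gamma$ within $\eta$ of $\hat c_j$ and $\hat r_i$. Their totals agree because $\sum w_t=\sum b_i$. If $f$ is a packing, the row sums of $P$ are $r_i^*$.

Every positive entry in a column $j\ge2$ is smaller than every positive entry in column $j-1$. A positive cell in a thin column or in the last column has a positive, and hence larger, left neighbor. So does the cell in row $f(t)$ of the wall of item $t$. Every other cell of that wall has a larger vertical neighbor. Thus $(f(1),1)$ is the only mode. ∎

Let $Z=\sum r_i^*$. We call $r^*/Z$ and $c^*/Z$ the *marginals of the packing instance*. By Lemma 2, a packing yields a strictly unimodal coupling, and a unimodal coupling yields a packing. So both versions of the marginal problem have the answer "yes" exactly when a packing exists. If the lengths and heights are polynomially bounded, then so is the common denominator $Z/\gamma$.

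**Proof of Theorem 1.**

*Membership in NP.* For unimodality, we guess a rooted spanning tree of the neighbor graph. We then check by LP whether some coupling is non-decreasing along every tree edge toward the root. This is correct by Lemma 1.

For strict unimodality, we guess the mode, the zero cells, and a strictly larger neighbor for every remaining cell. The resulting system of strict and non-strict linear inequalities can also be tested in polynomial time.

*Hardness.* In 3-Partition we are given $k\ge2$ and positive integers $B,a_1,\ldots,a_n$, where $n=3k$, $B/4<a_t<B/2$, and $\sum a_t=kB$. We must split the $a_t$ into $k$ groups of sum $B$. Each group then necessarily has three members. This problem is NP-complete for unary input [5].

Take $m=2k-1$, and multiply $B$ and all $a_t$ by $m+2$. Let the bins be the odd rows, each with capacity $B$. Take all heights equal to 1, $\ell_1=a_1-m-1$, and $\ell_t=a_t$ for $t>1$. Then $w_t=a_t$, so the packings are exactly the solutions of 3-Partition. The marginals of this packing instance have polynomial size in unary. ∎

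**Proof of Theorem 2.** (a) We reduce from Partition [5]: given positive integers $a_1\ge\ldots\ge a_n$ with sum $2B$, decide whether some subset has sum $B$.

Take $m=n_1$, $I=\{1,3\}$, and $n+1$ items of length 1 with heights $2B,a_1,\ldots,a_n$. Let $b_1=w_1+B$ and $b_3=B$. Since $w_1>B$, the first item must go to bin 1. So a packing exists exactly when the required subset does. Here $N=2n+4$, so the reduction is polynomial.

(b) For a column $\mu$, let $v_j$ be the minimum of $c_l$ over all $l$ between $\mu$ and $j$, inclusive. We claim that a unimodal coupling exists if and only if, for some $\mu$,
$$v_j\ge c_j/2\ \text{ for all } j,\qquad \sum_jv_j\ge\max(r_1,r_2). \tag{2}$$
Each $\mu$ can be tested in $O(n_2)$ operations, so the claim suffices.

With two rows, any two cells in equal or adjacent columns are neighbors. By Lemma 1, a coupling is therefore unimodal exactly when the sequence $M_j$ is unimodal, that is, non-decreasing and then non-increasing.

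*"If" part.* By symmetry, assume that $r_1\ge1/2$. Let $c=c_{j_0}$ be the largest column sum. For $h\in[c/2,c]$, put $u_j(h)=\min(v_j,h)$ in row 1 and $c_j-u_j(h)$ in row 2. Since $c_j/2\le u_j(h)\le c_j$, the column maxima are the $u_j(h)$, which form a unimodal sequence. As $h$ varies, the sum of row 1 takes all values from $U=\sum u_j(c/2)$ to $\sum v_j$.

It remains to treat $1/2\le r_1<U$. Fix $h=c/2$. Then $u_{j_0}(h)=c/2$ is a largest term of the sequence. We may therefore split column $j_0$ arbitrarily, and also swap the two entries of any other column, without losing unimodality.

For a fixed set of swaps, the sum of row 1 fills a closed interval of length $c$. Its center is $U$ when nothing is swapped, and $1-U$ when all other columns are swapped. One swap moves the center by at most $c$. Swapping the columns one at a time thus covers $[1-U,U]$, which contains $r_1$.

*"Only if" part.* Let $M_\mu$ be the largest column maximum. For $l$ between $\mu$ and $j$, we have $M_j\le M_l\le c_l$. So $c_j/2\le M_j\le v_j$. Each row sum is at most $\sum M_j$, and (2) follows. ∎

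*Comment.* Theorem 1 does not depend on knowing the marginals exactly. By Lemma 2, the same reduction works if they are only required to lie within $\eta/Z$ of $\hat r_i/Z$ and $\hat c_j/Z$. These intervals have inverse-polynomial width.

## 3 Under Unimodality, Beating the Trivial Range Estimate Is NP-Hard

We now turn to marginals that are known to have a unimodal coupling.

**Definition 3**

- *We identify cell $(i,j)$ with the values $x_1=i/n_1$ and $x_2=j/n_2$. A coupling thus becomes a distribution on $[0,1]^2$.*
- *The* distance *between two distributions on $[0,1]^2$ is the supremum of the absolute difference of their joint cdfs.*
- *A* copula *is a distribution on $[0,1]^2$ whose two marginals are uniform on $[0,1]$.*

**Theorem 3** *Fix a copula $C_0$ and $\varepsilon>0$. There is a polynomial-time algorithm that transforms a unary instance of 3-Partition into marginals in unary, together with one strictly unimodal coupling, such that:*

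- *if the instance has no solution, then every unimodal coupling is within $\varepsilon$ of $C_0$;*
- *if the instance has a solution, then every copula is within $\varepsilon$ of some strictly unimodal coupling.*

**Corollary 1** *Let marginals in unary and one strictly unimodal coupling be given, with $x_1,x_2$ as in Definition 3. It is NP-hard to compute the supremum, or the infimum, over all unimodal couplings*

- *of ${\rm Prob}(x_1+x_2\le1)$, with any fixed additive error less than $1/2$;*
- *of the correlation coefficient of $x_1$ and $x_2$, with any fixed additive error less than $1$.*

*The same holds for strictly unimodal couplings.*

*Comment.* Both thresholds are attained by algorithms that ignore the input and answer $1/2$ and $0$, respectively.

**Proof of Theorem 3.** Almost all the probability will lie in a few long items, whose rows describe a permutation. We arrange that this permutation can be changed only by solving the 3-Partition instance.

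*Permutations approximate copulas.* For a permutation $\tau$ of $\{1,\ldots,K\}$, let $\nu_\tau$ be the uniform distribution on the $K$ points $(\tau(s)/K,s/K)$. We need a quantitative form of the well-known fact that permutations approximate all copulas; cf. [9].

Choose an integer $g\ge\max(2,8/\varepsilon)$, and put $K=g^3$. Given a copula $C$, divide $(0,1]^2$ into $g^2$ equal half-open squares and multiply their probabilities by $K$. The resulting $g\times g$ matrix has all row and column sums equal to $g^2$. By integrality of network flows, its entries can be rounded up or down without changing these sums.

Each strip of squares contains $g^2$ of the coordinates $s/K$. So there is a $\tau$ such that $\nu_\tau$ has the rounded number of points in every square. At the corners of the squares, the cdfs of $C$ and $\nu_\tau$ differ by at most $g^2/K=1/g$. Within a square, each cdf varies by at most $2/g$. Thus every copula is within $3/g$ of some $\nu_\tau$. Fix such a permutation $\sigma$ for $C_0$.

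*The packing instance.* Multiply $B$ and all $a_t$ by $2K^2$, and put $A=kB$. Then
$$a_t>K^2,\qquad A-K^2>B,\qquad K\mid A .$$
Each item and each bin will have a *size* and a *tag*. The integer $T>A$ is chosen below.

| Items | Size | Tag |
|---|---|---|
| long item $s$, for $s=1,\ldots,K$ | $T+s$ | 0 |
| key $s$, for $s=1,\ldots,K$ | $A-sK$ | 0 |
| number item $t$, for $t=1,\ldots,n$ | $a_t$ | 1 |
| $n$ tokens | 0 | 1 |
| $A$ units | 1 | 0 |

| Bins | Size | Tag |
|---|---|---|
| main bin $s$, for $s=1,\ldots,K$ | $T+s+A-sK$ | 0 |
| $k$ small bins | $B$ | 3 |
| one spare bin | $A$ | $n$ |

The items and the bins have the same total size and the same total tag $2n$. Let $Q=2n+1$, and let each weight or capacity be $Q\cdot\text{size}+\text{tag}$. Sums of tags are smaller than $Q$. So a map is a packing exactly when it matches both the size and the tag of every bin.

Let $D=2k+3$ and $m=KD$. Place the small and spare bins in rows $1,3,\ldots,2k+1$, and main bin $s$ in row $\sigma(s)D$. List the long items first, in the order $1,\ldots,K$. All heights are 1. Each length equals the weight, except that $\ell_1=w_1-m-1$.

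Every long item has length at least $\ell=QT-m$. We have $\|P^f\|=K\ell+R$, where $R>0$ is polynomially bounded and depends on neither $T$ nor $f$. Choose $T=A+m+R$, so that $\ell\ge R$. All numbers are then polynomially bounded. We output the marginals of this packing instance.

Since $T>A$, long items fit only in main bins, and no main bin can hold two of them. So every packing $f$ defines a permutation $\tau_f$, by the rule that long item $s$ lies in row $\tau_f(s)D$.

*One packing always exists.* Put long item $s$ and key $s$ in main bin $s$. Put all number items in the spare bin. Put three tokens and $B$ units in each small bin. Lemma 2(b) turns this packing into the coupling that we output.

*If there is no solution, then $\tau_f=\sigma$ for every packing $f$.* Suppose that some key lies outside the main bins. Its size is at least $A-K^2>B$, so it lies in the spare bin. The size left there is at most $K^2$, too little for any number item. The tags exclude number items from the main bins. So all number items lie in the $k$ small bins. Their total size is $kB$, so they fill each small bin exactly. This is a solution of 3-Partition, a contradiction.

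Hence all keys lie in main bins. Together with the long items, they exhaust the total size of these bins. The size of every key is a multiple of $K$. So if main bin $s$ holds long item $s'$, then $T+s\equiv T+s'\pmod K$. Thus $s=s'$, and $\tau_f=\sigma$.

*If there is a solution, then every permutation occurs as $\tau_f$.* Let $\pi$ be any permutation. Put the number items in the small bins according to the solution. Put key 1 and all tokens in the spare bin. Put long item $\pi(s)$ in main bin $s$, together with key $s+1$ if $s<K$.

All tags now match. The unfilled sizes are:

- $K$ in the spare bin;
- $K+s-\pi(s)$ in main bin $s<K$;
- $K-\pi(K)+A-K^2$ in main bin $K$.

These integers are nonnegative and sum to $A$, so the units complete the packing. We get $\tau_f=\sigma\circ\pi^{-1}$, which is an arbitrary permutation.

*From packings to distributions.* Let $f$ be a packing, and let $P\ge0$ satisfy $\|P-P^f\|\le1/2$. We show that $P/\|P\|$ is within $5/K$ of $\nu_{\tau_f}$.

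Obtain $G$ from $P^f$ by keeping the first $\ell$ thin columns of each long item and setting all other columns to zero. Then $\|G\|=K\ell$ and $\|P-G\|\le R+1/2$. The probabilities of any event under $P/\|P\|$ and $G/\|G\|$ differ by at most
$$\frac12\left\|\frac P{\|P\|}-\frac G{\|G\|}\right\|\le\frac{\|P-G\|}{\|G\|}\le\frac2K .$$

At most $R$ columns are not kept. Indeed, their total mass in $P^f$ is $R$, all but the last have mass at least 1, and the peak column has mass at least 2. Hence $K\ell\le N\le(K+1)\ell$, and the kept columns of long item $s$ have indices $(s-1)\ell<j\le(s+1)\ell$. This item therefore carries mass $1/K$ in $G/\|G\|$, at points with
$$x_1=\frac{\tau_f(s)}K,\qquad \frac{s-2}K\le\frac{s-1}{K+1}<x_2\le\frac{s+1}K .$$

Its contribution to the cdf at $(y_1,y_2)$ equals that of the $s$-th point of $\nu_{\tau_f}$, unless $(s-2)/K<y_2<(s+1)/K$. For each $y_2$, at most three values of $s$ satisfy this condition. So $G/\|G\|$ is within $3/K$ of $\nu_{\tau_f}$, which gives the bound $5/K$.

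*Conclusion.* If there is no solution, Lemma 2(a) shows that every unimodal coupling is within $5/K$ of $\nu_\sigma$. If there is a solution, Lemma 2(b) gives a strictly unimodal coupling within $5/K$ of each $\nu_\tau$. Since $5/K+3/g\le8/g\le\varepsilon$, both claims follow. ∎

**Proof of Corollary 1.** Let $\Phi$ be any characteristic that is continuous, for our distance, at two copulas with $\Phi(C_0)<\Phi(C_1)$. Given $\delta>0$, apply Theorem 3 with a sufficiently small $\varepsilon$. The supremum of $\Phi$ is at most $\Phi(C_0)+\delta$ if there is no solution, and at least $\Phi(C_1)-\delta$ if there is one. This holds for both notions of unimodality. So it is NP-hard to achieve any fixed error below $(\Phi(C_1)-\Phi(C_0))/2$. For the infimum, exchange the roles of $C_0$ and $C_1$.

Convergence in our distance implies weak convergence. The correlation coefficient is therefore continuous at every copula, since the variances there equal $1/12>0$. It is $-1$ for the copula $x_2=1-x_1$ and $1$ for the copula $x_2=x_1$.

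Likewise, ${\rm Prob}(x_1+x_2\le1)$ is continuous at every copula that gives no mass to the line $x_1+x_2=1$. For $0<\beta<1/2$, let $x_1$ be uniform, and consider the copulas
$$x_2=(\beta-x_1)\bmod1\qquad\text{and}\qquad x_2=(-\beta-x_1)\bmod 1 .$$
In the first, the sum is $\beta$ or $1+\beta$, and our probability is $\beta$. In the second, the sum is $1-\beta$ or $2-\beta$, and our probability is $1-\beta$. Since $\beta$ can be arbitrarily small, the claim follows. ∎

## 4 Marginals and Lower Bounds Make Conditional Unimodality and Quasiconcavity Strongly NP-Hard

For the other shape conditions of [3], we use one more standard type of information: a lower bound on each $p_{i,j}$.

**Definition 4**

- *A matrix is* 1-unimodal *if each column is a unimodal sequence.*
- *It is* conditionally unimodal *if each column and each row is a unimodal sequence.*
- *It is* quasiconcave *if each level set $\{P\ge v\}$ contains every integer point of its convex hull.*

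Each of these conditions implies the one before it.

**Theorem 4** *For each of these three conditions, it is NP-hard to decide whether some coupling of given marginals satisfies the condition and given bounds $p_{i,j}\ge\underline p_{i,j}$. This holds even for data in unary.*

**Proof.** As in [3, Theorem 5], we use a background that increases from column to column. Given a 3-Partition instance, take $m=2k-1$ rows and $n$ columns. Up to a common normalizing factor, we prescribe:

- the lower bound $jB$ for every entry of column $j$;
- the sum $mjB+a_j$ for column $j$;
- the sum $Bn(n+1)/2$ for each even row, and $Bn(n+1)/2+B$ for each odd row.

We show that a suitable coupling exists if and only if the instance has a solution.

*"If" part.* Assign the $k$ groups to the odd rows. Start from the lower bounds, and add $a_j$ to the cell of column $j$ in the row of its group. Since $a_j<B$, every level set consists of all columns to the right of some index $j$ and at most one cell of column $j$. Its convex hull contains no further integer points. So the matrix is quasiconcave, and all three conditions hold.

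*"Only if" part.* Take a 1-unimodal matrix that satisfies the constraints. Its even rows must equal their lower bounds. If two odd rows both exceeded the bound in column $j$, an even row between them would violate the unimodality of that column. So the whole excess $a_j$ lies in one odd row. The row sums then give a solution. ∎

## Open Questions

The marginals in Sections 2 and 3 oscillate. For consistency under unimodality this is unavoidable, since the product of two unimodal marginals is a unimodal coupling by Lemma 1. We do not know the complexity of the exact range of ${\rm Prob}(x_1+x_2\le1)$ when both marginals are unimodal. We also leave open whether the quasiconcave case of Theorem 4 remains hard without the lower bounds.
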